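# Tight Lower Bounds for the Exact ℓ₀ Sparse Group Lasso Proximal Operator on Rooted Hierarchies in Randomized Algebraic Computation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MobilePrune method compresses neural networks through the proximal operator of an ℓ₀ penalty plus a group lasso penalty. We determine how fast this operator can be evaluated exactly when the groups form a rooted hierarchy, that is, they are pairwise nested or disjoint and one of them contains all $n$ variables. Let $D$ be the total size of the distinct non-singleton groups. For every such hierarchy and all positive weights, deciding whether the operator returns zero requires $\Omega(n\log n+D)$ operations. The model is the algebraic computation tree with square roots, arbitrary real constants and two-sided bounded error. The bound is attained on every hierarchy. In particular, the $O(n\log n)$ cost of the single-group operator in MobilePrune is optimal in this model. On a full chain of nested groups the cost is $\Theta(n^2)$, although either penalty alone has a linear-time proximal operator. The proof combines a counting theorem for flags of coordinate hyperplanes with the algebraic degree of nested shrinkage thresholds.

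**Keywords:** sparse group lasso; proximal operator; network pruning; lower bounds; randomized algebraic computation trees

## 1. Introduction

Proximal training of a sparse model solves a regularized least-squares problem after every gradient step. Shao et al. [1] proposed MobilePrune, whose regularizer adds the ℓ₀ penalty to a sum of Euclidean group norms. For a single group of $n$ variables, they solve the proximal problem exactly in $O(n\log n)$ time by sorting. For a two-level tree of groups, they give an iterative local method, and they point to more general group structures as a use of the model. It is natural to ask how far exact evaluation can be accelerated and extended.

Three observations shape the question. First, neither penalty is expensive alone. Hard thresholding takes linear time, and so does the proximal operator of the tree-structured group lasso at any depth [2]. One could therefore hope for a nearly linear algorithm for their sum.

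Second, the usual lower-bound argument, which counts connected components [3], does not apply directly. After a coordinatewise change of variables, the inputs for which zero is a minimizer form a convex set.

Third, each level of the hierarchy adds a square root to the thresholds that bound this set. These radicals cannot be avoided, even by an algorithm that outputs one bit and is allowed to err.

We prove a lower bound of $\Omega(n\log n+D)$ for randomized algebraic computation trees, where $D$ is the total size of the non-singleton groups (Theorem 1). It holds separately for each rooted hierarchy and each choice of positive weights, with an absolute constant, and it is tight in each case. The result concerns exact real arithmetic. We make no claim about approximate evaluation or bit complexity.

Section 2 reviews earlier work, and Section 3 outlines the argument. Section 4 states and proves the lower bound. Section 5 shows tightness and lists consequences, and Section 6 concludes. Two algebraic lemmas are proved in Appendix A.

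## 2. Related Work

### 2.1. Proximal Operators for Structured Sparsity

Jenatton et al. [2] and Liu and Ye [4] showed that the convex tree-structured operator is a composition of group soft-thresholding maps. The closest result with an ℓ₀ term is Theorem 1 of [1]. Bunton and Tabuada [5] use submodularity to solve a broad class of problems with support penalties. Our hard inputs exploit the same kind of structure, through a nonlinear version of Edmonds' greedy construction [6]. These works give algorithms, and we know of no published superlinear lower bound for the operators studied here.

### 2.2. Lower Bounds for Algebraic Computation

Ben-Or [3] gave the basic topological bound for computation trees. Grigoriev, Karpinski and Vorobjov [7] treated convex polyhedra by counting faces. Randomized bounds for arrangements and polyhedra were proved by Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [8] for decision trees, and by Grigoriev [9] for computation trees. We take from [8,9] the idea of approaching a corner along a flag of infinitesimals and flipping one sign at a time.

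Those results concern sets bounded by hyperplanes. Our sets have curved boundaries, and their $n!$ real corners can account only for the term $n\log n$. We therefore count complex conjugates of boundary points as well. The use of algebraic degree goes back to Strassen [10] in complexity theory and to Bajaj [11] in geometric optimization. Iterated residues along flags are a known tool for hyperplane arrangements [12].

## 3. Overview

Zero is a minimizer exactly when $2^n$ inequalities hold, one for each support. For every ordering of the variables, there is a corner at which precisely the inequalities of the prefixes are tight. An algorithm run infinitesimally close to such a point must react to each tight inequality with probability at least $1/3$.

Theorem 2 limits the number of points at which a short computation can react in this way. Applying it to the $n!$ corners gives $\Omega(n\log n)$. We then construct one boundary point with $2^{\Omega(D)-O(n)}$ conjugates over a field containing the constants of the algorithm. A computation that reacts at this point also reacts at all its conjugates, which gives $\Omega(D)$.

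## 4. Methods

### 4.1. ℓ₀ Sparse Group Lasso on a Hierarchy

A *hierarchy* is a rooted tree with leaf set $[n]=\{1,\dots,n\}$, $n\ge2$, in which each internal node has at least two children. Let $G_v$ be the set of leaves below a node $v$. Fix $\alpha>0$, weights $\lambda_v>0$ at internal nodes, and weights $\lambda_i\ge0$ at leaves. The proximal problem is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|x-y\|_2^2+\alpha\|x\|_0+\sum_v\lambda_v\|x_{G_v}\|_2. \tag{1}$$

Put $D=\sum_{v\text{ internal}}|G_v|$. The operators $\pi^\eta_\lambda$ and $\theta^\alpha_{\beta,\gamma}$ of [1] are the cases of height one and two.

The *pruning test* must answer PRUNE if zero is the only minimizer of (1), and KEEP if zero is not a minimizer. Either answer is allowed otherwise. Any minimizer, or just its support, settles the test in $O(n)$ further steps.

An *algebraic computation tree* receives $y\in\mathbb R^n$. Each step loads a real constant, applies one of $+,-,\times,/,\sqrt{\ }$ to inputs or earlier values, or branches three ways on the sign of one of them. Every executed operation must be defined. A *randomized* tree may also load the coordinates of a random real vector $\omega$, drawn from any Borel distribution independently of $y$. The tree may depend arbitrarily on the hierarchy and the weights, so preprocessing is free.

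**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every hierarchy and all weights as above, every randomized algebraic computation tree that solves the pruning test with error probability at most $1/3$ on each input has depth at least $c_0(n\log n+D)$.*

### 4.2. Corners of the Pruned Region

By rescaling, we take $\alpha=1/2$. Put $z_i=(|y_i|-\lambda_i)_+^2$, and let $z_S$ be $z$ with the coordinates outside $S$ set to zero. For leaves $i$ and internal nodes $v$, define

$$R_i(z)=z_i,\qquad R_v(z)=\phi_v\Big(\sum_{u\text{ child of }v}R_u(z)\Big),\qquad \phi_v(s)=(\sqrt s-\lambda_v)_+^2. \tag{2}$$

Write $R$ for the function at the root. Since $\phi_v'(s)=(1-\lambda_v/\sqrt s)_+$, each $R_v$ is convex, nondecreasing and zero at the origin.

We use the following result of [2,4]. Without the ℓ₀ term, the minimizer $x^*$ of (1) is obtained from $y$ by applying $x_{G_v}\leftarrow(1-\lambda_v/\|x_{G_v}\|_2)_+x_{G_v}$ at all nodes, children before parents. Hence $\|x^*\|_2^2=R(z)$. Stationarity along the ray through $x^*$ shows that the optimal value is $\frac12\|y\|_2^2-\frac12\|x^*\|_2^2$.

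Applied to $y_S$, this shows that the convex part of (1) has minimum $\frac12\|y\|_2^2-\frac12R(z_S)$ over vectors supported in $S$. The optimal value of (1) is therefore

$$\tfrac12\|y\|_2^2-\tfrac12\max_{S\subseteq[n]}\big(R(z_S)-|S|\big). \tag{3}$$

The answer must be PRUNE if $R(z_S)<|S|$ for all nonempty $S$, and KEEP if $R(z_S)>|S|$ for some $S$. From now on the input is $z>0$, since a corresponding $y$ can be formed in $O(n)$ steps.

For an ordering $(i_1,\dots,i_n)$ of $[n]$, the sets $S_k=\{i_1,\dots,i_k\}$, $0\le k\le n$, are its *prefixes*.

**Lemma 1.** *Each ordering has a unique point $p>0$, called its corner, with $R(p_{S_k})=k$ for all $k$. Moreover:*

1. *$p_{i_k}$ depends only on $i_1,\dots,i_k$.*
2. *If $G_v$ meets $S_k$, then near $p$ the function $z\mapsto R_v(z_{S_k})$ is positive and smooth, with positive partial derivatives in the variables of $G_v\cap S_k$.*
3. *$R(p_S)<|S|$ for every set $S$ that is not a prefix.*

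**Proof.** Suppose the first $k-1$ coordinates in the ordering have been chosen. As a function of $z_{i_k}$, the value $R(z_{S_k})$ is continuous, convex, nondecreasing and unbounded, and it equals $k-1$ at zero. It therefore equals $k$ at exactly one point. This defines $p$ and proves part 1.

The root value increases at step $k$, so the value of every ancestor of $i_k$ increases too. Thus $R_v(p_{S_k})>0$ whenever $G_v$ meets $S_k$. Where $\phi_v$ is positive, it is smooth with positive derivative, and part 2 follows.

Each set function $S\mapsto R_v(p_S)$ is nondecreasing and supermodular, meaning that the gain from adding an element can only grow with the set. Indeed, sums preserve these properties. So does composition with $\phi_v$, because

$$\phi_v(s+d)-\phi_v(s)\le\phi_v(s'+d')-\phi_v(s')\qquad(0\le s\le s',\ 0\le d\le d').$$

This inequality is strict if $s<s'$, $s'>\lambda_v^2$ and $d'>0$. Apply it at the root to compare adding $i_k$ to a set $A\subsetneq S_{k-1}$ with adding it to $S_{k-1}$. By part 2 and monotonicity, the strict case holds, so $R(p_{A\cup\{i_k\}})-R(p_A)<1$.

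Now add the elements of $S$ in the given order. Every gain is at most one, and some gain is smaller unless $S$ is a prefix. $\square$

### 4.3. Computations along Flags

#### 4.3.1. Active Positions

Let $\mathbb H$ be the field of Hahn series $\sum_{a\in\mathbb Q^n}c_a\epsilon_1^{a_1}\cdots\epsilon_n^{a_n}$ with complex coefficients and lexicographically well-ordered support. Write $\operatorname{le}(f)$ for the least, or *leading*, exponent of $f\ne0$. The real series form a real closed field, ordered by the sign of the leading coefficient [13]. In this field $0<\epsilon_1\ll\dots\ll\epsilon_n\ll1$.

A *flag* is an ordering $(i_1,\dots,i_n)$ together with a *center* $p\in\mathbb C^n$. Its $k$th *step* is the pair $(i_k,p_{i_k})$.

A *program of size $N$* is a branch-free computation with $N$ values, counting its $n$ inputs. A *run* along a flag assigns elements of $\mathbb H$ to these values so that $z_{i_k}=p_{i_k}-\epsilon_k$ and all instructions hold. Divisors must be nonzero, and either square root is permitted. Position $k$ is *active* in the run if $\operatorname{le}(g)_k\ne0$ for some nonzero value $g$.

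**Lemma 2.** *Consider a tree as in Theorem 1 and a flag with real center $p>0$ such that $R(p_S)\le|S|$ for all $S$. For each $\omega$, the input $z_{i_j}=p_{i_j}-\epsilon_j$ follows a path of the tree and defines a run of that path's program. If $R(p_{S_k})=k$, then position $k$ is active on an event of probability at least $1/3$.*

**Proof.** The sign of a real polynomial at $\epsilon$ is the iterated limit of its sign at $t\in\mathbb R^n_{>0}$, where first $t_1\to0$, then $t_2\to0$, and so on. By quantifier elimination for real closed fields, the same holds for the truth of any semialgebraic condition. So the formal input follows a path, and its answer is the iterated limit of the answers on the real inputs $z_{i_j}=p_{i_j}-t_j$. By dominated convergence, answer probabilities also pass to the limit.

For small $t$, these inputs satisfy $0<z\le\vartheta p$ for some $\vartheta<1$. Convexity gives $R(z_S)\le\vartheta|S|$. The formal input thus receives PRUNE with probability at least $2/3$.

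Now change the sign of $t_k$. We have $R(p_{S_{k-1}})<k=R(p_{S_k})$, so by convexity increasing $p_{i_k}$ violates the inequality for $S_k$. The violation persists when $t_1,\dots,t_{k-1}$ are small enough. The formal input with $\epsilon_k$ negated therefore receives KEEP with probability at least $2/3$. The two answers differ with probability at least $1/3$. This event is jointly Borel in $\omega$ and $p$, being an iterated limit of semialgebraic conditions.

Suppose $k$ is inactive. By Lemma A1(a), all values of the run have integer exponents in $\epsilon_k$. On the field of such series, $\epsilon_k\mapsto-\epsilon_k$ is an automorphism. It fixes the leading term of every value, so it preserves their signs and the choice of nonnegative square roots. Both inputs then follow the same path and receive the same answer. $\square$

#### 4.3.2. Counting Flags

A *flag tree of type $(m_1,\dots,m_n)$* is a family of flags indexed by labels $\sigma\in[m_1]\times\dots\times[m_n]$ with two properties:

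- The $k$th step of $\sigma$ depends only on $\sigma_1,\dots,\sigma_k$.
- If $\sigma$ and $\tau$ first differ at position $k$, and $(i,c)$ is the $k$th step of $\tau$, then the center of $\sigma$ does not lie on the hyperplane $z_i=c$.

We rely on two published results. Grothendieck's comparison theorem [14] identifies the algebraic de Rham cohomology of a smooth affine complex variety with its singular cohomology over $\mathbb C$. Milnor's bound [15] says that a subset of $\mathbb R^m$ defined by equations of degree at most two has total Betti number at most $2\cdot3^{m-1}$.

**Theorem 2.** *Fix a program of size $N$, a flag tree of type $(m_1,\dots,m_n)$, and $I\subseteq[n]$. At most $324^N\prod_{k\notin I}m_k$ flags of the tree admit a run whose set of active positions is $I$.*

**Proof.** Choose one such run for each flag that has one. Classify these flags by three data: which values vanish, the set $J$ of variables at inactive positions, and the labels at inactive positions. There are at most $4^N\prod_{k\notin I}m_k$ classes, so it suffices to bound each class by $81^N$. Fix a class. Any two of its flags first differ at a position in $I$.

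*A module of small rank.* Start with $\mathbb C[z_1^{\pm1},\dots,z_n^{\pm1}]$ and process the instructions in order. Replace each vanishing value by $0$. Adjoin each other value and its inverse. Every step is a localization or adjoins a square root of a unit. The resulting algebra $A$ is therefore étale over $\mathbb C[z]$, and each derivation $\partial_i=\partial/\partial z_i$ extends uniquely to it. Also, $A$ has a presentation with at most $2N$ generators and relations of degree at most two.

Consider the $\mathbb C[z_J]$-module

$$V=A\Big/\sum_{i\notin J}\partial_iA.$$

Let $\Lambda$ be an algebraic closure of $\mathbb C(z_J)$. Then $V\otimes_{\mathbb C[z_J]}\Lambda$ is the top de Rham cohomology of the smooth affine variety $\operatorname{Spec}(A\otimes_{\mathbb C[z_J]}\Lambda)$. As an abstract field, $\Lambda$ is isomorphic to $\mathbb C$. The two cited theorems, with $m=4N$, show that $V$ has rank at most $81^N$.

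*Residues.* The run along $\sigma$ defines a homomorphism $\rho_\sigma:A\to\mathbb H$. Let $\operatorname{Res}_\sigma(f)$ be the coefficient of $\prod_{k\in I}\epsilon_k^{-1}$ in $\rho_\sigma(f)$. By Lemma A1(a), it is an ordinary power series in the $\epsilon_k$ with $k\notin I$.

Uniqueness of extensions of derivations gives $\rho_\sigma\circ\partial_{i_k}=-(\partial/\partial\epsilon_k)\circ\rho_\sigma$. A derivative in $\epsilon_k$ has no term with exponent $-1$ in that variable. Hence $\operatorname{Res}_\sigma$ is defined on $V$, and

$$\operatorname{Res}_\sigma(sf)=\rho_\sigma(s)\operatorname{Res}_\sigma(f)\qquad(s\in\mathbb C[z_J]).$$

Multiply the product from Lemma A1(b) by suitable nonnegative powers of the $p_{i_k}-z_{i_k}$. This gives $f_\sigma\in A$ such that $\operatorname{le}\rho_\sigma(f_\sigma)$ equals $-1$ on $I$ and $0$ elsewhere.

For each other flag $\tau$ in the class, take its step $(i,c)$ at the first position where it differs from $\sigma$. Let $h_\sigma$ be the product of the corresponding factors $z_i-c$. Put $\tilde f_\sigma=h_\sigma^\ell f_\sigma$. For sufficiently large $\ell$, we claim:

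(i) $\operatorname{Res}_\sigma(\tilde f_\sigma)$ has a nonzero constant term.

(ii) If $\sigma$ and $\tau$ first differ at $k$, every monomial of $\operatorname{Res}_\tau(\tilde f_\sigma)$ contains some $\epsilon_j$ with $j<k$.

Claim (i) holds because $h_\sigma$ does not vanish at the center of $\sigma$. For (ii), note that $k\in I$ and that $\rho_\tau(h_\sigma^\ell)$ is a polynomial divisible by $\epsilon_k^\ell$. A monomial violating (ii) must come from an exponent $a$ of $\rho_\tau(f_\sigma)$ in which $a_1,\dots,a_{k-1}$ are nonpositive integers and $a_k\le-1-\ell$. Well-ordering, applied one coordinate at a time, leaves finitely many choices for $(a_1,\dots,a_{k-1})$. For each choice it bounds $a_k$ from below. Thus no such exponent exists for large $\ell$.

*Independence.* Suppose $\sum_\sigma s_\sigma\tilde f_\sigma=0$ in $V$, with $s_\sigma\in\mathbb C[z_J]$ not all zero. Among flags with a nonzero coefficient, choose $\tau$ minimizing $\operatorname{le}\rho_\tau(s_\tau)$, and apply $\operatorname{Res}_\tau$. By (i), the term of $\tau$ has leading exponent $\operatorname{le}\rho_\tau(s_\tau)$.

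Consider another nonzero term, from a flag $\sigma$ that first differs from $\tau$ at $k$. The two flags share their first $k-1$ steps. So $\operatorname{le}\rho_\tau(s_\sigma)$ and $\operatorname{le}\rho_\sigma(s_\sigma)$ agree in their first $k-1$ coordinates, both being read from the expansion of $s_\sigma$ in the shared variables about the shared values. By (ii),

$$\operatorname{le}\big(\rho_\tau(s_\sigma)\operatorname{Res}_\tau(\tilde f_\sigma)\big)>\operatorname{le}\rho_\sigma(s_\sigma)\ge\operatorname{le}\rho_\tau(s_\tau).$$

The term of $\tau$ cannot cancel, which is a contradiction. The $\tilde f_\sigma$ are therefore independent, and the class has at most $81^N$ members. $\square$

### 4.4. Proof of Theorem 1

Let the tree have depth $T$. Including the conversion from $z$ to $y$, every path is a program of size at most $N=T+O(n)$.

The input $y=0$ requires PRUNE, whereas making one coordinate $y_i$ large requires KEEP. So the path of $y=0$ reads each $y_i$ with probability at least $1/3$. A step reads at most two inputs, which gives

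$$T\ge n/6. \tag{4}$$

#### 4.4.1. The Term $n\log n$

The $n!$ orderings, each with its corner, form a flag tree with $m_k=n-k+1$. The first property is part 1 of Lemma 1. For the second, suppose $\sigma$ and $\tau$ first differ at $k$, and the corner of $\sigma$ lies on the hyperplane $z_i=c$ of the $k$th step of $\tau$. Then the inequality for $S_{k-1}\cup\{i\}$ is tight at that corner. This set is not a prefix of $\sigma$, contradicting part 3.

By Lemma 2, the active set $I$ of each flag satisfies $\sum_{k\in I}\log m_k\ge\frac13\log n!$ on average over $\omega$. Fix $\omega$ so that the same bound holds on average over the flags. The sum never exceeds $\log n!$, so at least $n!/6$ flags have $\prod_{k\in I}m_k\ge(n!)^{1/6}$.

There are at most $3^T$ paths and $2^n$ active sets. Theorem 2 gives

$$n!/6\le3^T\,2^n\,324^N\,(n!)^{5/6}.$$

Together with (4), this proves $T=\Omega(n\log n)$.

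#### 4.4.2. The Term $D$

Order the children of every node, and renumber the leaves from left to right. Call a node *late* if it has a sibling to its left. Define

$$P=\{\min G_u-1:\ u\text{ late and internal}\},\qquad Q=[n]\setminus P.$$

Distinct late nodes have distinct leftmost leaves, so $P$ is in bijection with the late internal nodes. Let $e_k$ count the late internal ancestors of leaf $k$. We can choose the orders so that

$$\sum_{k\in Q}e_k\ge(D-n)/4. \tag{5}$$

Indeed, if leaf $j$ is late, then $j-1\in Q$ and $e_{j-1}\ge e_j$. There are $D-n$ pairs consisting of a leaf and a non-root internal ancestor. Under independent uniformly random orders, both members of a pair are late with probability at least $1/4$. Taking expectations proves (5).

Let $B_u(z)$ be the sum of $R_{u'}(z)$ over the siblings $u'$ to the left of $u$. Define $\psi_k(z)=R(z_{[k]})$ for $k\in Q$. For $k\in P$, define $\psi_k(z)=B_u(z)$, where $u$ is the corresponding late internal node.

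Near the corner of the ordering $(1,\dots,n)$, both $(\psi_k)_k$ and $(R(z_{[k]}))_k$ are smooth coordinate systems. Indeed, by Lemma 1 their Jacobians are triangular with positive diagonal. Using the second system, move slightly from the corner to make the prefix inequalities strict for $k\in P$, keeping equality for $k\in Q$. Using the first, vary the values $b_u=B_u(z)$ at late internal nodes over a small open box.

This gives a continuous family of points $p=p(b)>0$ with the following properties:

- **(P1)** $R(p_S)\le|S|$ for all $S$, and $R(p_{[k]})=k$ for $k\in Q$.
- **(P2)** $B_u(p)=b_u$ for each late internal node $u$.
- **(P3)** For each node $v$, the numbers $r_v(k)=\sqrt{R_v(p_{[k]})}$, $k\in G_v$, are positive and strictly increasing in $k$.

The strict inequalities needed for (P3), and for the non-prefix sets in (P1), hold at the corner by Lemma 1 and persist by continuity.

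Choose $b$ uniformly in the box, independently of $\omega$. Let $K_0$ be the countable real field generated by the weights, the constants of all the path programs, the coordinates of $\omega$, and $\sqrt1,\dots,\sqrt n$. Almost surely the $b_u$ are algebraically independent over $K_0$. Put $K=K_0(b)$. By Lemma A2, the degrees

$$m_k=[K(p_1,\dots,p_k):K(p_1,\dots,p_{k-1})]$$

are finite. The conjugates of $p$ over $K$, all with the ordering $(1,\dots,n)$, form a flag tree of type $(m_1,\dots,m_n)$. This is because each embedding of $K(p_1,\dots,p_{k-1})$ has $m_k$ extensions, with distinct values at $p_k$.

Let $I$ be the active set of the run at $p$ given by Lemma 2. Every $K$-embedding of $K(p)$ extends to an automorphism of $\mathbb C$. Applied to coefficients, this automorphism turns the run into a run of the same program at the conjugate point, with the same leading exponents. So all $\prod_km_k$ flags admit a run with active set $I$, and Theorem 2 yields

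$$\prod_{k\in I}m_k\le324^N<2^{9N}.$$

By Lemma A2, almost surely $\sum_{k\in I\cap Q}e_k\le9N+n$. By (P1) and Lemma 2, each $k\in Q$ is active on an event of probability at least $1/3$. Taking expectations and using (5), we get

$$(D-n)/12\le9N+n.$$

With (4), this proves $T=\Omega(D)$. All constants are absolute, so Theorem 1 follows. $\square$

## 5. Tightness and Results for Specific Hierarchies

### 5.1. A Matching Upper Bound

The following hull-merging dynamic program uses standard techniques. We include it only to show that Theorem 1 cannot be strengthened.

**Proposition 1.** *In the setting of Section 4.1, a global minimizer of (1) can be computed deterministically in $O(n\log n+D)$ operations.*

**Proof.** Let $H_v$ be the least concave function lying above the points $(|S|,R_v(z_S))$, $S\subseteq G_v$. We compute an ordered partition of $G_v$ into blocks such that $H_v$ linearly interpolates the points given by unions of initial blocks. At a leaf there is one block.

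At an internal node, merge the block lists of the children by decreasing slope, preserving each list's order. Let $H$ be the resulting concave piecewise linear function. Each block endpoint is attained by a union of initial blocks. Since the steepest segments come first,

$$\sum_uR_u(z_S)\le\sum_uH_u(|S\cap G_u|)\le H(|S|).$$

Thus $R_v(z_S)\le\phi_v(H(|S|))$. On each segment, $\phi_v\circ H$ is convex and lies below its chord. So $H_v$ is the upper hull of the endpoints after $\phi_v$ is applied to their heights. A linear scan finds it by fusing consecutive blocks.

Write $n_v=|G_v|$. Merging pairwise in Huffman order costs $O\big(\sum_un_u(1+\log(n_v/n_u))\big)$ at $v$. The logarithms telescope along each leaf's path, so the total is $O(D+n\log n)$.

At the root, some union $S$ of initial blocks attains the maximum in (3). The convex proximal point of $y_S$ is then a global minimizer. $\square$

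### 5.2. Consequences

Table 1 lists several cases. Each lower bound already holds for the one-bit pruning test with bounded error. Each upper bound is deterministic and returns a minimizer.

**Table 1.** Exact algebraic complexity with positive weights.

| Group structure | $D$ | Without ℓ₀ [2] | With ℓ₀ |
|---|---|---|---|
| One group ($\pi^\eta_\lambda$ in [1]) | $n$ | $O(n)$ | $\Theta(n\log n)$ |
| Two levels ($\theta^\alpha_{\beta,\gamma}$ in [1]) | at most $2n$ | $O(n)$ | $\Theta(n\log n)$ |
| Average leaf depth $h$ | $nh$ | $O(n)$ | $\Theta(n(h+\log n))$ |
| Chain $[2]\subset[3]\subset\dots\subset[n]$ | $n(n+1)/2-1$ | $O(n)$ | $\Theta(n^2)$ |

The first row shows that no linear-time selection routine, even a randomized one, can replace the sort in Algorithm 2 of [1] within this model. The last row gives an explicit quadratic example, for instance with $\alpha$ and all group weights equal to one. Replacing ℓ₀ by ℓ₁ in that example restores linear time, because the ℓ₁ term only adds singleton groups.

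## 6. Conclusions

On every rooted hierarchy with positive weights, the exact ℓ₀ sparse group lasso proximal operator has algebraic complexity $\Theta(n\log n+D)$. Neither randomization nor preprocessing of the hierarchy reduces this order, and deciding whether the whole group is pruned is as hard as finding a minimizer.

The hard inputs lie extremely close to pruning thresholds. The theorem therefore leaves room for faster approximate methods, and it does not apply to methods that seek only a local solution.

## Appendix A

### Appendix A.1. Exponents in a Run

**Lemma A1.** *Consider a run with active set $I$.*

*(a) If $k\notin I$, then $\epsilon_k$ occurs only with nonnegative integer exponents in all values and in the inverses of all nonzero values.*

*(b) Some product of integer powers of nonzero values has an integer leading exponent that is negative on $I$ and zero elsewhere.*

**Proof.** Let $M\subseteq\mathbb Q^n$ be an additive monoid containing the unit vectors. Suppose that $\mathbb Qa\subseteq M$ whenever the leading exponent $a$ of a value lies in $M$. We claim that all values, and the inverses of the nonzero ones, are supported in $M$.

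Inputs and constants are supported in $M$, and sums, differences and products preserve this property. A nonzero value supported in $M$ has the form $c\epsilon^a(1+h)$, where $h$ is supported in $M$ and has only lexicographically positive exponents. The binomial series shows that its inverse and both its square roots are supported in $M$. The claim follows by induction along the program.

For (a), take $M=\{a:a_k\in\mathbb Z_{\ge0}\}$.

For (b), we may assume $I\ne\emptyset$. Let $L\subseteq\mathbb Q^I$ be the span of the leading exponents. If $L$ contains a vector that is positive on $I$, negate it and clear denominators to get the required product.

Otherwise, Gordan's theorem of the alternative gives a nonzero $w\ge0$, supported in $I$ and orthogonal to $L$. Take

$$M=\{a:w\cdot a>0\}\cup\{a:a_k=0\text{ for all }k\in\operatorname{supp}w\}.$$

This is a monoid containing the unit vectors. A leading exponent in $M$ is orthogonal to $w$, so it lies in the second set, as do its rational multiples. By the claim, every leading exponent lies in $M$ and hence vanishes on $\operatorname{supp}w$. This contradicts $\emptyset\ne\operatorname{supp}w\subseteq I$. $\square$

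### Appendix A.2. The Degree of the Hard Point

**Lemma A2.** *Let $p$ satisfy (P1)–(P3). Let $K_0\subset\mathbb R$ be a field containing the weights and $\sqrt1,\dots,\sqrt n$, and suppose the $b_u$ are algebraically independent over $K_0$. Put $K=K_0(b)$. Then the degrees $m_k=[K(p_1,\dots,p_k):K(p_1,\dots,p_{k-1})]$ are finite, and every $I\subseteq[n]$ satisfies*

$$\sum_{k\in I}\log_2m_k\ge\sum_{k\in I\cap Q}e_k-n.$$

**Proof.** For a child $u$ of $v$ and $k\in G_u$, equation (2) and (P3) give

$$r_u(k)^2=(r_v(k)+\lambda_v)^2-B_u(p). \tag{A1}$$

If $u$ is the first child, this reduces to $r_u(k)=r_v(k)+\lambda_v$. At the root, $r(k)=\sqrt k\in K$ for $k\in Q$.

*Step 1: independent radicals.* Let $W$ be generated over $K$ by all $r_u(k)$ with $u$ internal and $k\in Q\cap G_u$. Adjoin these numbers node by node, parents before children. Only late nodes enlarge the field.

Just before a late node $u$ is processed, the field is $L(b_u)$, where $L$ is generated by $K_0$, the other parameters and the numbers already adjoined. By (A1), those numbers are algebraic over $K_0(b_{u'}:u'\ne u)$, since no descendant of $u$ has been processed. Hence $b_u$ is transcendental over $L$.

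The new radicands are $\beta_k-b_u$, where $\beta_k=(r_v(k)+\lambda_v)^2\in L$. The $\beta_k$ are distinct by (P3), so no nonempty product of these radicands is a square in $L(b_u)$. By Kummer theory, this step has degree $2^{|Q\cap G_u|}$. Therefore

$$\log_2[W:K]=\sum_{k\in Q}e_k. \tag{A2}$$

Let $\operatorname{tr}(x)$ denote the average of the conjugates of $x$ over $K$. This map is $K$-linear. For $k\in Q\cap G_u$, the number $r_u(k)$ is conjugate to its negative if $u$ is late and internal, so its average is zero. At the root the average is $\sqrt k$, and passing to a first child adds a positive weight. Thus

$$\operatorname{tr}(r_v(k)+\lambda_v)>0\qquad(v\text{ internal},\ k\in Q\cap G_v). \tag{A3}$$

*Step 2: a tower in leaf order.* Put $E_0=K$ and

$$E_k=K\big(p_1,\dots,p_k,\ \sqrt{R_v(p)}:\ v\text{ internal},\ G_v\subseteq[k]\big),\qquad\mu_k=[E_k:E_{k-1}].$$

Let $t_k$ count the internal nodes with $\max G_v=k$, so that $\sum_kt_k<n$. Note that $B_u(p)\in E_{k-1}$ whenever $k\in G_u$.

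For $k\in Q$, descend from the root to leaf $k$ using (A1). This produces every new generator of $E_k$, including $p_k=r_k(k)^2$, with $e_k$ square roots.

For $k\in P$, let $u$ be the corresponding late internal node and let $u'$ be the sibling immediately to its left. Then $R_{u'}(p)=b_u-B_{u'}(p)\in E_{k-1}$. Descending from $u'$ through last children produces every new generator with $t_k$ square roots.

In particular, $p$ is algebraic over $K$. For any $k$, we can also obtain $E_k$ by adjoining $p_k$ first and then taking $t_k$ square roots from the bottom up. Hence

$$\mu_k\le2^{e_k}\ \ (k\in Q),\qquad\mu_k\le2^{t_k}\ \ (k\in P),\qquad\mu_k\le2^{t_k}m_k\ \ (k\in[n]). \tag{A4}$$

*Step 3: $W\subseteq E_n$.* Fix $k\in Q$ and climb from leaf $k$, starting with $r_k(k)^2=p_k\in E_n$. Suppose $r_u(k)^2\in E_n$, and let $v$ be the parent of $u$. By (A1), $x=r_v(k)+\lambda_v$ satisfies $x^2\in E_n$. If $x\notin E_n$, then $x$ and $-x$ are conjugate over $K$, so $\operatorname{tr}(x)=0$. This contradicts (A3). Thus $r_v(k)\in E_n$, and the climb continues to the root.

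By Step 3 and (A2), $\sum_k\log_2\mu_k\ge\sum_{k\in Q}e_k$. Bound the left side by (A4), using the first inequality on $Q\setminus I$, the second on $P$, and the third on $Q\cap I$. This gives

$$\sum_{k\in Q}e_k\le\sum_{k\in Q\setminus I}e_k+\sum_{k\in Q\cap I}\log_2m_k+\sum_kt_k,$$

which proves the lemma. $\square$
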